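# The Minimax Cost of an Unknown Uncertainty Level for Distributionally Robust Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prior information-based distributionally robust individualized treatment rule (PDRO-ITR) of Cui, Su and Zhao (2026) depends on an uncertainty level $\delta$, which is tuned on $m$ labeled target observations. We determine how much worst-case policy value must be lost because $\delta$ is unknown. We assume that the $K\ge2$ source laws, their membership probabilities and the covariate law are known, that outcomes are bounded, and that treatment in the target sample is randomized. If all mixtures in the model satisfy a margin condition with known exponent $\alpha\in(0,1]$, the minimax loss over such source configurations has exact order
$$\left\{\frac{\min(K,\log m)}{m}\right\}^{\frac{1+\alpha}{2+\alpha}}.$$
The lower bound embeds a Klee–Minty cube in the path of least favorable distributions. The upper bound uses rules that leave the PDRO-ITR path, and this is necessary. In one fixed five-source example with $\alpha=1$, every method of tuning $\delta$ loses at least order $m^{-1/2}$. We also give a tuning method that attains $m^{-1/2}$ for every $K$ without a margin condition.

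## 1 Introduction

An individualized treatment rule (ITR) learned in one population may perform poorly in another. A common remedy is to optimize a worst-case criterion over plausible target distributions. Shi et al. (2018) took the worst case over the observed sources, Mo et al. (2021) over covariate shifts, and Zhang et al. (2024) over mixtures of sources when estimating treatment effects.

Cui et al. (2026) reduced the conservativeness of this approach by using source-membership probabilities. Their uncertainty set puts weight $\delta$ on the mixture given by these probabilities and weight $1-\delta$ on an arbitrary mixture of the sources. Their risk bound holds for fixed $\delta$. In practice they choose $\delta$ from a small labeled target sample, and their simulations report the worst-case value of the tuned rule as the true $\delta$ varies. This raises a question that their theory leaves open: how closely can one procedure approach the optimal worst-case value at every true $\delta$?

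The closest general theory concerns aggregation of classifiers. For $M$ candidates and margin exponent $\alpha$, Lecué (2007) showed that the optimal remainder in an oracle inequality with leading constant one is
$$\left(\mathcal E^{\frac{\alpha}{1+\alpha}}\,\frac{\log M}{m}\right)^{1/2}+\left(\frac{\log M}{m}\right)^{\frac{1+\alpha}{2+\alpha}},\tag{1}$$
where $\mathcal E$ is the excess risk of the best candidate. A robust rule need not be close to optimal for the actual target, so $\mathcal E$ need not be small. On a grid of values of $\delta$, (1) then gives only $(\log m/m)^{1/2}$. Bousquet and Zhivotovskiy (2021) and Neu and Zhivotovskiy (2020) obtained fast rates for learners that may abstain at a reduced cost, an action that is unavailable here. For squared loss, selecting one candidate is known to be inferior to averaging (Juditsky et al., 2008). The policy value is linear in the rule, however, and averaging PDRO-ITRs does not escape our lower bound for tuning.

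Other work concerns the cost of hyperparameters. Feng and Simon (2019) bounded the validation error in regression in terms of their number. Le et al. (2026) and Nguyen and Nguyen (2026) proved pseudo-dimension lower bounds that grow with the number of model parameters, for losses constructed for that purpose. Exponentially long solution paths are known for support vector machines (Gärtner et al., 2012) and for the Klee–Minty cube (Klee and Minty, 1972; Gärtner et al., 2013), and we borrow the latter geometry. Chakraborty and Maity (2026) studied adaptation to unknown source biases in parameter estimation. None of these results determines the cost of recovering a worst-case policy value.

In this paper we determine that cost. We treat the source populations and the covariate law as known, so that all error comes from the target sample. Our contributions are as follows.

(i) *Exact minimax rate.* Under a margin condition on all mixtures, the worst-case cost has order $\{(K\wedge\log m)/m\}^{(1+\alpha)/(2+\alpha)}$. For $K\le\log m$, adapting to the single scalar $\delta$ is therefore as hard as learning the optimal rule for the target.

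(ii) *Limits of tuning.* The best worst-case rate for methods that choose $\delta$ is $m^{-1/2}$, even when all mixtures have treatment effects with bounded density. The prediction-error criterion of Cui et al. can be inconsistent.

(iii) *Fast aggregation.* We combine exponential weights with a robust correction step. When the margin condition holds on a known convex set of treatment effects, this removes the first term of (1).

(iv) *Role of the margin.* A margin condition at one least favorable distribution per level does not allow any procedure to improve on $m^{-1/2}$ in the worst case.

The lower bounds in (ii) and (iv) use five sources. Section 2 introduces the model, Section 3 formulates the adaptation problem, and Section 4 gives the procedures. Section 5 states the results and Section 6 discusses their scope. Proofs are in the Supplementary Materials.

## 2 Preliminaries

Let $X\sim\mathbb P_X$ be the target covariates. For $s=1,\dots,K$, let $\mathbb P^{(s)}$ be the conditional law of the potential outcomes $\{Y(1),Y(0)\}$ given $X$ in source $s$. Let $C_s(X)$ be its conditional average treatment effect (CATE), and let $\omega_s(X)$ be the probability of membership in source $s$. We call $(\mathbb P_X,\{\mathbb P^{(s)},\omega_s\}_{s\le K})$ a *configuration*. It is known to the analyst.

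With $\mathcal P$ the probability simplex in $\mathbb R^K$, the uncertainty set of Cui et al. at level $\delta\in[0,1]$ is
$$\mathcal U(\delta)=\Big\{\sum_{s=1}^K\{\delta\omega_s(X)+(1-\delta)\rho_s\}\,\mathbb P^{(s)}:\ \rho\in\mathcal P\Big\}.$$
Put $C_0=\sum_s\omega_sC_s$. The corresponding sets of CATEs are
$$\mathcal F_\delta=\Big\{\delta C_0+(1-\delta)\sum_{s=1}^K\rho_sC_s:\ \rho\in\mathcal P\Big\},\qquad \mathcal F=\bigcup_\delta\mathcal F_\delta=\operatorname{conv}\{C_0,\dots,C_K\}.$$
Throughout, outcomes are scaled so that $|Y(0)|,|Y(1)|\le1$ and $|C_s|\le1$.

A rule $d$ maps covariates to a treatment probability in $[0,1]$. For a CATE $f$, define the value, the optimal value and the regret by
$$V_f(d)=E\{f(X)d(X)\},\qquad \Psi(f)=E\{f(X)_+\},\qquad R_f(d)=\Psi(f)-V_f(d).$$
Then $R_f(d)=E\{|f|\,|d-\mathbb I(f>0)|\}$.

We use the minimax theorem in the following form (Sion, 1958): if a function on a product of two compact convex sets is affine and continuous in each argument, then the maximum and minimum can be interchanged. The set of rules is weakly compact in $L^2(\mathbb P_X)$, so
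$$W(\delta):=\max_d\min_{f\in\mathcal F_\delta}V_f(d)=\min_{f\in\mathcal F_\delta}\Psi(f).$$
Write $d_\delta$ for a maximin rule. A minimizer $f_\delta$ on the right is called *least favorable*.

**Lemma 1.**

*(a) If $\mathbb P_X(f_\delta=0)=0$, then $d_\delta=\mathbb I(f_\delta>0)$ almost surely. This is the PDRO-ITR.*

*(b) Let $f\in\mathcal F_\delta$ have weights $\rho$ supported on the sources that minimize $V_{C_s}\{\mathbb I(f>0)\}$ over $1\le s\le K$. Then $f$ is least favorable.*

*(c) The function $B_\delta(t)=\min_{f\in\mathcal F_t}V_f(d_\delta)$ is affine in $t$, with $B_\delta\le W$ and $B_\delta(\delta)=W(\delta)$. Moreover, $W$ is convex and continuous, and $B_\delta(t)\ge W(t)-4|t-\delta|$.*

## 3 Methodology

### 3.1 Adaptation to the uncertainty level

Suppose that the target law $\mathbb T$ belongs to $\mathcal U(\delta)$ for some unknown $\delta$, and let $f$ be its CATE. We observe an i.i.d. calibration sample $\{(X_i,A_i,Y_i)\}_{i=1}^m$, where $A_i\in\{0,1\}$ is an independent fair coin and $Y_i=Y_i(A_i)$. The scores
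$$\Gamma_i=2(2A_i-1)Y_i$$
satisfy $|\Gamma_i|\le2$ and $E(\Gamma_i\mid X_i)=f(X_i)$.

A *procedure* $\widehat d$ is a rule computed from the configuration and this sample, possibly with extra randomization. Its *shortfall* is
$$\mathcal S_m(\widehat d)=\sup_{\delta\in[0,1]}\Big[W(\delta)-\inf_{\mathbb T\in\mathcal U(\delta)}E_{\mathbb T}V_f(\widehat d)\Big].$$
An analyst who knows $\delta$ can guarantee $W(\delta)$ without data. No amount of data can guarantee more, since no rule has a larger value under $f_\delta$. The shortfall therefore measures exactly the cost of not knowing $\delta$.

A *tuning procedure* is one that outputs a maximin rule $d_{\widehat\delta}$ at some data-dependent level $\widehat\delta$.

### 3.2 Motivating example

Step 4 of Cui et al. is a tuning procedure. It mixes the source outcome regressions with the least favorable weights at level $\delta$, and then minimizes the squared prediction error, summed over the two arms. This can select a harmful rule even with unlimited data.

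Let $X$ be uniform on $[-1,1]$ and let $\omega=(0.1,0.1,0.8)$. In source $s$, let the control mean be $\beta_s$ and the CATE be $(X+c_s)/2$, where
$$\beta=(-0.2,\,0.7,\,0),\qquad c=(-0.6,\,-0.4,\,1).$$
For every $\delta<1$, the unique least favorable weight vector is $(1,0,0)$. Take source 2, which belongs to $\mathcal U(0)$, as the target. The criterion is quadratic in $\delta$, and up to an additive constant it converges to
$$(0.9-0.25\delta)^2+(1-0.9\delta)^2.$$
This limit has negative derivative on $[0,1]$, so $\widehat\delta=1$ with probability tending to one. The selected rule $\mathbb I(X>-0.7)$ has target value $-0.10625$, which is worse than treating nobody. The available guarantee is $W(0)=0.02$.

A better criterion removes this inconsistency. To improve on $m^{-1/2}$, we also need rules outside the path $\{d_\delta\}$.

### 3.3 Robust correction of a rule

Define the disagreement between two rules by
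$$D(d,d')=E\{d(1-d')+d'(1-d)\}.$$
It is affine in each argument and is at least $E(d-d')^2$. For a rule $\bar d$ and $\eta>0$, define the *corrected rule*
$$\mathcal A_\eta(\bar d)=\arg\max_d\Big[\min_{f\in\mathcal F}\{V_f(d)-V_f(\bar d)\}-\eta D(d,\bar d)\Big].\tag{2}$$
If there are several maximizers, we take the one of smallest $L^2$ norm.

For fixed $f$, the coefficient of $d$ in (2) is $f+\eta(2\bar d-1)$. By the minimax theorem, the corrected rule is $\mathbb I\{\tilde f+\eta(2\bar d-1)>0\}$ except at ties, where $\tilde f$ minimizes
$$E\big[\{f+\eta(2\bar d-1)\}_+-f\bar d\,\big]$$
over $\mathcal F$. This is a convex program in $K+1$ weights.

## 4 Estimation procedures

### 4.1 The aggregated rule

Given the margin exponent $\alpha$ of Section 5, set $\eta=(\log m/m)^{1/(2+\alpha)}$ and $N=\lceil m^{(1+\alpha)/\alpha}\rceil$.

**Step 1: Candidate rules.** Let $d^{(1)},\dots,d^{(M)}$ be the rules $d_\delta$ at $\delta=0,1/N,\dots,1$, so that $M=N+1$.

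**Step 2: Weighted votes.** For $i=1,\dots,m$, form $\bar d_i=\sum_jp_{ij}d^{(j)}$ with probability weights
$$p_{ij}\propto\exp\Big\{\frac\eta4\sum_{l<i}\Gamma_l\,d^{(j)}(X_l)\Big\}.$$

**Step 3: Robust correction.** Compute $\tilde d_i=\mathcal A_\eta(\bar d_i)$.

**Step 4: Averaging.** Output $\widehat d_{\rm agg}=m^{-1}\sum_{i=1}^m\tilde d_i$.

Steps 2 and 4 follow the usual sequential aggregation scheme (Juditsky et al., 2008; Audibert, 2009). Modifying the vote to offset the second-order term of exponential weights is an idea used by Audibert (2009) and Neu and Zhivotovskiy (2020). Here the offset comes from the convexity of the uncertainty model.

### 4.2 The series rule

When there are few sources, we estimate the target CATE directly. Let $\{\phi_l\}$ be an orthonormal basis of the span of $C_0,\dots,C_K$ in $L^2(\mathbb P_X)$. Define
$$\widehat f=\sum_l\Big\{\frac1m\sum_{i=1}^m\Gamma_i\phi_l(X_i)\Big\}\phi_l,\qquad \widehat d_{\rm ser}=\mathbb I(\widehat f>0).$$

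### 4.3 The tuned rule

Let $\delta_*$ minimize $W$, and put $w_*=W(\delta_*)=\min_{f\in\mathcal F}\Psi(f)$. By the minimax theorem, some rule has value at least $w_*$ under every $f\in\mathcal F$. We use this rule as $d_{\delta_*}$.

Let $\mathcal D$ consist of $\delta_*$ and all $\delta$ for which $W(\delta)-w_*$ is a positive integer multiple of $m^{-1/2}$. By convexity, each such multiple contributes at most two points. With $\widehat V(d)=m^{-1}\sum_i\Gamma_id(X_i)$, define
$$\widehat\delta\in\arg\max_{\delta\in\mathcal D}\ \min\big\{W(\delta),\ 2\widehat V(d_\delta)-W(\delta)\big\},\qquad \widehat d_{\rm tune}=d_{\widehat\delta}.\tag{3}$$
This criterion favors a large guarantee and penalizes a rule whose estimated value falls below its own guarantee.

## 5 Theoretical Results

The fast rates require one additional condition.

**(M)** There are $\alpha\in(0,1]$ and $L>0$ such that $\mathbb P_X(|f|\le\gamma)\le L\gamma^\alpha$ for all $f\in\mathcal F$ and $\gamma>0$.

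Condition (C2)(ii) of Cui et al. requires bounded densities for the decision functions. Applied to the true nuisance functions with a common bound, it gives (M) with $\alpha=1$. Their Condition (C2)(i) concerns only the least favorable CATE.

Exponents above one would make the problem trivial. If the optimal actions for $f,f'\in\mathcal F$ differ at $x$, then one of $n+1$ equally spaced mixtures of $f$ and $f'$ is within $1/n$ of zero at $x$. This event has probability at most $(n+1)Ln^{-\alpha}$, which tends to zero when $\alpha>1$. A single rule is then optimal for every target.

We first give an oracle inequality that involves neither $K$ nor the regret of the best candidate.

**Lemma 2.** *Suppose that (M) holds. Apply Steps 2–4 to any $M$ fixed rules, with any $\eta\in(0,2]$. For every target with CATE $f\in\mathcal F$,*
$$\max_{j\le M}V_f(d^{(j)})-EV_f(\widehat d_{\rm agg})\le\frac{4\log M}{m\eta}+L\eta^{1+\alpha}.$$

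Optimizing over $\eta$ leaves only the second term of (1). This does not conflict with Lecué's lower bound, which assumes the margin condition for each possible distribution but not for their mixtures.

**Theorem 1.** *Let $\alpha\in(0,1]$, $K\ge2$ and $m\ge2$, and put*
$$\psi_{m,K}=\left(\frac{K\wedge\log m}{m}\right)^{\frac{1+\alpha}{2+\alpha}}.$$

*(i) Let $\widehat d=\widehat d_{\rm ser}$ if $K\le\log m$, and $\widehat d=\widehat d_{\rm agg}$ otherwise. For every configuration satisfying (M) and every target with CATE $f\in\mathcal F$,*
$$\sup_{\delta\in[0,1]}V_f(d_\delta)-EV_f(\widehat d)\le C_{\alpha,L}\,\psi_{m,K}.$$
*In particular, $\mathcal S_m(\widehat d)\le C_{\alpha,L}\,\psi_{m,K}$.*

*(ii) There is a $K$-source configuration, depending on $(\alpha,K,m)$ and satisfying (M) with $L=200$, in which every procedure has $\mathcal S_m(\widehat d)\ge c_\alpha\psi_{m,K}$.*

*The positive constants depend only on their subscripts.*

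For $\alpha=1$, the rate is $\{(K\wedge\log m)/m\}^{2/3}$. Part (i) competes with the best value of $\delta$ for the actual target, while part (ii) applies to the weaker benchmark $W(\delta)$. The two goals thus have the same minimax rate.

The next theorem shows that tuning cannot attain this rate, and that it matters where the margin condition is imposed.

**Theorem 2.** *There is an absolute constant $c>0$ for which the following statements hold.*

*(i) In every configuration, without any margin condition, $\mathcal S_m(\widehat d_{\rm tune})\le50\,m^{-1/2}$.*

*(ii) There is a fixed five-source configuration in which every $f(X)$, $f\in\mathcal F$, has density at most $100$, and every tuning procedure has $\mathcal S_m\ge c\,m^{-1/2}$ for all $m$. The same bound holds for procedures that output convex combinations of the rules $d_\delta$. In this configuration, $\mathcal S_m(\widehat d_{\rm ser})=O(m^{-1})$.*

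*(iii) There is a fixed five-source configuration in which every level has a least favorable CATE with density at most $100$, and every procedure has $\mathcal S_m\ge c\,m^{-1/2}$ for all $m$.*

Duplicating sources extends (ii) and (iii) to all $K\ge5$. For these $K$, the minimax shortfall without (M) has exact order $m^{-1/2}$. The factor $K\wedge\log m$ of Theorem 1 is thus absent when there is no margin condition.

## 6 Discussion

Theorems 1 and 2 show how far the calibration step of the PDRO-ITR can be improved when the configuration is known. Changing the tuning criterion reduces a possibly nonvanishing shortfall to order $m^{-1/2}$. Under (M), leaving the path reduces it to order $\psi_{m,K}$, and no procedure does uniformly better. The hard configurations of Theorem 1 vary with $m$, and a fixed configuration can be easier, as Theorem 2(ii) illustrates. We have not optimized constants and make no numerical claim for very small calibration samples.

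The lower bounds over all procedures remain valid when the configuration must be estimated, since an analyst who knows it could simulate source data. The upper bounds account only for the calibration error. It remains to determine the joint minimax rate in the source and target sample sizes, and to adapt to an unknown $\alpha$.

## Supplementary Materials

### S1 Proof of Lemma 1

For (a), we have $V_{f_\delta}(d_\delta)\ge W(\delta)=\Psi(f_\delta)$. Hence $R_{f_\delta}(d_\delta)=0$, which determines $d_\delta$ on $\{f_\delta\ne0\}$.

For (b), put $d=\mathbb I(f>0)$. The support condition gives
$$\Psi(f)=V_f(d)=\min_{f'\in\mathcal F_\delta}V_{f'}(d)\le W(\delta)\le\Psi(f).$$

For (c), write
$$B_\delta(t)=tV_{C_0}(d_\delta)+(1-t)\min_{1\le s\le K}V_{C_s}(d_\delta).$$
This is affine with slope in $[-2,2]$. By definition it lies below $W$ and equals $W$ at $\delta$. Thus $W=\sup_\delta B_\delta$ is convex and $2$-Lipschitz, and $B_\delta(t)\ge W(\delta)-2|t-\delta|\ge W(t)-4|t-\delta|$. ∎

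### S2 Proof of Lemma 2

Fix a rule $\bar d$. For $f\in\mathcal F$ and $d=\mathbb I(f>0)$, we have $f\cdot(d-\bar d)=|f|\,|d-\bar d|$ and $D(d,\bar d)=E|d-\bar d|$. Therefore
$$V_f(d)-V_f(\bar d)-\eta D(d,\bar d)=E\{(|f|-\eta)|d-\bar d|\}\ge-\eta\,\mathbb P_X(|f|\le\eta)\ge-L\eta^{1+\alpha}.$$
As a function of a general pair $(d,f)$, the left side is affine in each argument. By the minimax theorem, one rule satisfies this bound for all $f$ at once. In particular, $\tilde d=\mathcal A_\eta(\bar d)$ satisfies
$$V_f(\bar d)-V_f(\tilde d)+\eta D(\tilde d,\bar d)\le L\eta^{1+\alpha}\qquad\text{for all }f\in\mathcal F.\tag{4}$$

Now let $f$ be the target CATE and let $\tau=\eta/4$. Define
$$\zeta_{ij}=\Gamma_i\{d^{(j)}(X_i)-\tilde d_i(X_i)\},\qquad Q_i=\frac1M\sum_{j=1}^M\exp\Big(\tau\sum_{l\le i}\zeta_{lj}\Big).$$
Then $Q_0=1$ and $Q_i/Q_{i-1}=\sum_jp_{ij}e^{\tau\zeta_{ij}}$.

Let $E_{i-1}$ denote expectation given the first $i-1$ observations, which determine $p_{ij}$ and $\tilde d_i$. We have
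$$E_{i-1}\zeta_{ij}=V_f(d^{(j)})-V_f(\tilde d_i),\qquad E_{i-1}\zeta_{ij}^2\le4D(\tilde d_i,d^{(j)}).$$
Also $|\tau\zeta_{ij}|\le1$, and $e^u\le1+u+u^2$ for $|u|\le1$. Since $D$ is affine in its second argument, (4) gives
$$E_{i-1}(Q_i/Q_{i-1})\le1+\tau\{V_f(\bar d_i)-V_f(\tilde d_i)+\eta D(\tilde d_i,\bar d_i)\}\le\exp(\tau L\eta^{1+\alpha}).$$
By Jensen's inequality, for every $j$,
$$\tau m\{V_f(d^{(j)})-EV_f(\widehat d_{\rm agg})\}-\log M\le E\log Q_m\le\log EQ_m\le\tau mL\eta^{1+\alpha}.$$
Dividing by $\tau m$ proves the lemma. ∎

### S3 Proof of Theorem 1(i)

*Case $K\le\log m$.* Each coefficient of $\widehat f$ is unbiased and has variance at most $4/m$. Hence $E\|\widehat f-f\|_2^2\le4(K+1)/m$. We use the standard plug-in comparison (Audibert and Tsybakov, 2007). A wrong action requires $|f|\le|\widehat f-f|$, so splitting according to whether $|f|\le\gamma$ gives
$$R_f(\widehat d_{\rm ser})\le L\gamma^{1+\alpha}+\|\widehat f-f\|_2^2/\gamma.$$
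With $\gamma=(K/m)^{1/(2+\alpha)}$, we obtain $ER_f(\widehat d_{\rm ser})\le(L+6)\psi_{m,K}$. This suffices because $V_f(d_\delta)\le\Psi(f)$.

*Case $K>\log m$.* Given $\delta$, choose a grid point $\delta'$ within $1/N$ of it. Lemma 1(c) gives $R_{f_\delta}(d_{\delta'})\le4/N$. By (M) and Lemma 1(a), $d_\delta=\mathbb I(f_\delta>0)$. Taking $\gamma=m^{-1/\alpha}$, we get
$$|V_f(d_\delta)-V_f(d_{\delta'})|\le E|d_\delta-d_{\delta'}|\le L\gamma^\alpha+\frac{4}{N\gamma}\le\frac{L+4}{m}.$$
Since $\log M\le C_\alpha\log m$, Lemma 2 gives the stated bound.

Finally, $V_f(d_\delta)\ge W(\delta)$ for $f\in\mathcal F_\delta$, which gives the bound on $\mathcal S_m$. ∎

### S4 Two tools for the lower bounds

In all constructions below, $Y(1)$ and $Y(0)$ take values in $\{-1,1\}$, with conditional means $C_s/2$ and $-C_s/2$ in source $s$. The law of the calibration sample is then determined by the target CATE $f$.

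Two sign variables with means $\mu,\mu'$ have chi-square divergence $(\mu-\mu')^2/(1-\mu'^2)$. The Kullback–Leibler divergence between the samples under $f$ and $f'$ is therefore at most $m\|f-f'\|_2^2/3$. If $m\|f-f'\|_2^2\le3/2$, Pinsker's inequality bounds their total variation distance by $1/2$. In that case, for nonnegative statistics $T,T'$ and a constant $b\ge0$,
$$T+T'\ge b\quad\Longrightarrow\quad E_fT+E_{f'}T'\ge b/2.\tag{5}$$

The next lemma lets us prescribe $C_0$ at the cost of two extra sources.

**Lemma S1.** *Let $G_0,\dots,G_J$ be functions of a covariate $X'$, bounded by $1/16$ in absolute value. Let $X=(X',\xi)$, where $\xi$ is an independent fair sign. There is a configuration with $J+2$ sources such that $C_s=G_s$ for $0\le s\le J$, and:*

*(a) under any rule that does not depend on $\xi$, both extra sources have value at least that of source 1;*

*(b) given $\xi$, every $f\in\mathcal F$ is an element of $\operatorname{conv}\{G_0,\dots,G_J\}$ plus a constant.*

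*Proof.* Give the extra sources the CATEs $G_1+(1\pm2\xi)/4$. They are bounded by one and satisfy (b). Each averages over $\xi$ to $G_1+1/4$, which gives (a).

At each $x$, one extra source has CATE $G_1+3/4$ and the other has CATE $G_1-1/4$. Put
$$\bar G=\frac1J\sum_{s=1}^JG_s,\qquad \theta=\frac14+\frac43G_0-\frac13\bar G-G_1\in\Big[\frac1{12},\frac5{12}\Big].$$
Give these two sources membership probabilities $3\theta/4$ and $3(1-\theta)/4$, respectively, and give each original source probability $1/(4J)$. Then
$$C_0=\tfrac14\bar G+\tfrac34\big(G_1+\theta-\tfrac14\big)=G_0.\qquad∎$$

These membership probabilities are bounded away from zero. They have the multinomial logistic form used by Cui et al. once the functions $\log\omega_s(X)$ are appended to the covariates. We can also increase $K$ without changing any $\mathcal U(\delta)$, by duplicating a source and splitting its membership probability.

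### S5 Proof of Theorem 1(ii)

We construct $2^k$ targets from $2k+3$ sources. Each target is least favorable at its own level, so attaining the guarantee at that level requires learning the target's optimal rule.

**Step 1: The cube.** Fix an integer $k\ge1$ and put $H=8^k$. For $r\in\mathbb R^k$, with the convention $r_0=0$, define
$$\ell_{j,0}(r)=r_j-\frac{r_{j-1}}4,\qquad \ell_{j,1}(r)=1-r_j-\frac{r_{j-1}}4,\qquad j=1,\dots,k.$$
The inequalities $\ell_{j,b}\ge0$ define a Klee–Minty cube. For $\sigma\in\{0,1\}^k$, let $r^\sigma$ solve $\ell_{j,\sigma_j}(r^\sigma)=0$ for all $j$. By induction,
$$r_j^\sigma\in[0,1/4]\ \text{ if }\sigma_j=0,\qquad r_j^\sigma\in[3/4,1]\ \text{ if }\sigma_j=1.\tag{6}$$
The other constraints are slack, since $\ell_{j,1-\sigma_j}(r^\sigma)=1-r^\sigma_{j-1}/2>0$.

Flipping $\sigma_j$ leaves the earlier coordinates unchanged and changes coordinate $j+i$ by at most $4^{-i}$. Hence, if $\sigma$ and $\sigma'$ differ in one coordinate,
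$$\|r^\sigma-r^{\sigma'}\|^2\le16/15.\tag{7}$$

**Step 2: One parameter reaches every vertex.** This step is a variant of the shadow construction of Gärtner et al. (2013), with bounds on the multipliers. Define
$$h_\delta(r)=\sum_{j<k}8^jr_j+(4\delta-1)Hr_k,$$
so that $h_\delta=\delta h_1+(1-\delta)h_0$. We claim that for each $\sigma$ there are $\delta_\sigma\in[0,1/2]$ and $\lambda_j\in[0,8^j-1]$ such that the affine function
$$g^\sigma=h_{\delta_\sigma}+\sum_{j=1}^k\lambda_j\ell_{j,\sigma_j}\quad\text{has gradient }r^\sigma.\tag{8}$$

Set $\lambda_1=0$, and for $j<k$ set
$$\lambda_{j+1}=4\{8^j+(1-2\sigma_j)\lambda_j-r_j^\sigma\}.$$
This makes the $j$th partial derivative of $g^\sigma$ equal to $r^\sigma_j$. If $0\le\lambda_j\le8^j-1$, then $0\le\lambda_{j+1}\le8^{j+1}-4$, so the bounds hold by induction. The last partial derivative is correct when
$$(4\delta_\sigma-1)H=r_k^\sigma-(1-2\sigma_k)\lambda_k.$$
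The right side lies in $[-H,H]$, so the solution $\delta_\sigma$ lies in $[0,1/2]$. This proves the claim. Note that $\sum_j\lambda_j\le8H/7$, so the intercept of $g^\sigma$ lies in $[0,2H]$.

**Step 3: The configuration.** Choose $a>0$, and put $q=a^\alpha$, such that
$$qH^2\le1/32,\qquad a^2q\le k/m.\tag{9}$$
Then $a\le q\le1/2$ and $aH\le1/256$. Let $X'=(Z,U)$, where $U$ is uniform on $[0,1]$ and independent of $Z$, and
$$\mathbb P(Z=0)=1-q,\qquad \mathbb P(Z=j)=q/k\quad(1\le j\le k).$$
To an affine function $g(r)=g_0+\sum_jg_jr_j$, associate the CATE
$$F_g(Z,U)=\begin{cases}a(g_j-U),&Z=j\ge1,\\[4pt] \dfrac{1+U}{50}+\dfrac{aq\,g_0}{k(1-q)},&Z=0.\end{cases}$$
The map $g\mapsto F_g$ is affine. If all coefficients of $g$ are at most $4H$ in absolute value, then $|F_g|\le1/16$, and $F_g>0$ on $\{Z=0\}$.

Apply Lemma S1 with $G_0=F_{h_1}$, $G_1=F_{h_0}$, and the $2k$ further functions
$$F_{h_0+3H\ell_{j,b}},\qquad 1\le j\le k,\quad b\in\{0,1\},$$
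whose sources we label $(j,b)$. This gives $2k+3$ sources.

For every $g$, every real $t$ and every $\gamma\le1$,
$$\mathbb P(|F_g-t|\le\gamma)\le100\gamma+q\min(1,2\gamma/a)\le102\gamma^\alpha.\tag{10}$$
By Lemma S1(b), condition (M) holds with $L=200$.

**Step 4: The targets are least favorable.** Put $f^\sigma=F_{g^\sigma}$. Give source $(j,\sigma_j)$ the weight $\lambda_j/\{3H(1-\delta_\sigma)\}$. These weights sum to at most $16/21$, and we give the remainder to source 1. By (8), this represents $f^\sigma$ as an element of $\mathcal F_{\delta_\sigma}$.

For $r\in[0,1]^k$, let $d^r$ treat everyone with $Z=0$, and treat those with $Z=j\ge1$ exactly when $U<r_j$. Integration gives
$$V_{F_g}(d^r)=\frac{3(1-q)}{100}+\frac{aq}{k}\Big\{g(r)-\frac{\|r\|^2}2\Big\}.$$
Since $g^\sigma$ has gradient $r^\sigma$, we have $\mathbb I(f^\sigma>0)=d^{r^\sigma}$. Under this rule, the value of source $(j,b)$ exceeds that of source 1 by
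$$\frac{3Haq}{k}\,\ell_{j,b}(r^\sigma)\ge0,$$
with equality when $b=\sigma_j$. Lemma S1(a) covers the two extra sources. Lemma 1(b) now gives $W(\delta_\sigma)=\Psi(f^\sigma)$, and therefore
$$\mathcal S_m(\widehat d)\ge\max_\sigma E_{f^\sigma}R_{f^\sigma}(\widehat d).\tag{11}$$

**Step 5: Assouad's argument.** Suppose that $\sigma$ and $\sigma'$ differ in one coordinate. By (7), (9) and the bound on the intercepts,
$$\|f^\sigma-f^{\sigma'}\|_2^2\le\frac{16a^2q}{15k}+\frac{4H^2a^2q^2}{k^2(1-q)}\le\frac{a^2q}{k}\Big(\frac{16}{15}+\frac14\Big)\le\frac3{2m}.$$
Let $t_j\in[0,1]$ be the $\mathbb P_X$-average of $\widehat d$ over the set $\{Z=j,\ 3/8\le U\le5/8\}$, which has probability $q/(4k)$. By (6), on this set $|f^\sigma|\ge a/8$ and the optimal action is $\sigma_j$. Hence
$$R_{f^\sigma}(\widehat d)\ge\frac{aq}{32k}\sum_{j=1}^k|t_j-\sigma_j|.$$
Pair the vectors $\sigma$ that differ only in coordinate $j$, and apply (5) to $t_j$ and $1-t_j$. It follows that the average of $E_{f^\sigma}|t_j-\sigma_j|$ over $\sigma$ is at least $1/4$. By (11),
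$$\mathcal S_m(\widehat d)\ge aq/128=a^{1+\alpha}/128.\tag{12}$$

**Step 6: Choice of parameters.** Let
$$k=\Big\lfloor\min\Big\{\frac{K-3}2,\ \frac{\alpha\log m}{25}\Big\}\Big\rfloor.$$
Suppose first that $k\ge1$, and take $a=32^{-1/\alpha}(k/m)^{1/(2+\alpha)}$. Since $k\le\sqrt m$ and $25/6>\log64$,
$$32q=(k/m)^{\alpha/(2+\alpha)}\le m^{-\alpha/6}\le e^{-25k/6}\le H^{-2}.$$
Also $a^2q=a^{2+\alpha}\le k/m$, so (9) holds. Because $k\ge(\alpha/50)(K\wedge\log m)$, (12) proves the result after duplicating sources to reach $K$.

Otherwise $K\wedge\log m\le25/\alpha$, and it suffices to obtain the order $m^{-(1+\alpha)/(2+\alpha)}$ with two sources. Use the covariate $X'$ and the map $F$ of Step 3 with $k=1$, $a=2^{-1/\alpha}m^{-1/(2+\alpha)}$ and $q=a^\alpha$. Let $C_1$ and $C_2$ correspond to $g(r)=0$ and $g(r)=2r_1$, and let $\omega_1=\omega_2=1/2$. These CATEs are bounded by one, and (10) gives (M).

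The target $f^0=C_1$ is least favorable at level 0 because $C_1\le C_2$. The target $f^1=C_0$ is the only element of $\mathcal F_1$. Their thresholds on $\{Z=1\}$ are 0 and 1, and $\|f^0-f^1\|_2^2=a^2q\le1/m$. The argument of Step 5 again gives (12). ∎

### S6 Proof of Theorem 2(i)

Put $\epsilon=m^{-1/2}$ and let the target CATE be $f\in\mathcal F_{\delta_0}$. Let $w^\circ$ be the largest number of the form $w_*+i\epsilon$, with $i\ge0$ an integer, that does not exceed $W(\delta_0)$.

We first find $\delta^\circ\in\mathcal D$ such that $W(\delta^\circ)=w^\circ$ and $V_f(d_{\delta^\circ})\ge w^\circ$. If $w^\circ=w_*$, take $\delta^\circ=\delta_*$. Otherwise, continuity gives $\delta^\circ$ between $\delta_*$ and $\delta_0$ with $W(\delta^\circ)=w^\circ$. The affine function $B_{\delta^\circ}$ is at most $w_*$ at $\delta_*$ and equals $w^\circ>w_*$ at $\delta^\circ$. It therefore increases toward $\delta_0$, and $V_f(d_{\delta^\circ})\ge B_{\delta^\circ}(\delta_0)\ge w^\circ$.

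Write
$$e_\delta=\widehat V(d_\delta)-V_f(d_\delta),\qquad b=2|e_{\delta^\circ}|,\qquad y=W(\widehat\delta)-w^\circ.$$
The criterion in (3) is at least $w^\circ-b$ at $\delta^\circ$, and hence also at $\widehat\delta$. Its two branches give
$$y\ge-b,\qquad 2\{\widehat V(d_{\widehat\delta})-w^\circ\}\ge y-b.$$
The first inequality implies $y\ge|y|-2b$. Substituting this into the second yields
$$w^\circ-V_f(d_{\widehat\delta})\le\frac{3b}2+e_{\widehat\delta}-\frac{|y|}2\le\frac{3b}2+\sum_{\delta\in\mathcal D}\Big(e_\delta-\frac{|W(\delta)-w^\circ|}2\Big)_+.$$

We have $Eb\le4\epsilon$, and Hoeffding's inequality gives $\mathbb P(e_\delta>u\epsilon)\le e^{-u^2/8}$. For each integer $i\ge0$, at most four points of $\mathcal D$ satisfy $|W(\delta)-w^\circ|=i\epsilon$. Since $W(\delta_0)\le w^\circ+\epsilon$,
$$W(\delta_0)-EV_f(d_{\widehat\delta})\le7\epsilon+4\epsilon\sum_{i\ge0}\int_{i/2}^\infty e^{-u^2/8}du\le7\epsilon+4\epsilon\int_0^\infty(1+2u)e^{-u^2/8}du.$$
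The last integral equals $\sqrt{2\pi}+8$, so the bound is less than $50\epsilon$. ∎

### S7 Proof of Theorem 2(ii) and (iii)

**Step 1: The configuration.** Let $X'=(Z,U,U')$ have independent components, with $Z$ Bernoulli$(1/2)$ and $U,U'$ uniform on $[-1,1]$. Set $\nu=1$ for part (ii) and $\nu=0$ for part (iii). With $\kappa=1/100$ and $t_\delta=\delta-1/4$, define
$$f_\delta=\kappa\Big\{U+t_\delta Z+\Big(2-\frac{t_\delta}2\Big)(1-Z)\Big\},\qquad g=\kappa\Big\{\nu U'+\frac{145}{64}(1-Z)\Big\}.$$
Apply Lemma S1 to
$$G_0=f_1,\qquad G_1=f_0,\qquad G_2=g,\qquad G_3=2g-f_1,$$
all of which are bounded by $6\kappa<1/16$. This gives five sources. We have $f_\delta=\delta G_0+(1-\delta)G_1\in\mathcal F_\delta$. Also $g=G_2=(G_0+G_3)/2$ belongs to both $\mathcal F_0$ and $\mathcal F_{1/2}$.

Each $f_\delta(X)$ has density at most $50$. When $\nu=1$, every $f\in\mathcal F$ has the form $\kappa\{\beta U+(1-\beta)U'\}$ plus a constant, given $(Z,\xi)$. One of $|\beta|$ and $|1-\beta|$ is at least $1/2$, so $f(X)$ has density at most $100$.

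**Step 2: The path.** Since $f_\delta>0$ on $\{Z=0\}$,
$$\Psi(f_\delta)=\frac\kappa2\Big\{\frac{(1+t_\delta)^2}4+2-\frac{t_\delta}2\Big\}=\frac\kappa8(9+t_\delta^2).$$
Thus $\Psi(f_0)=\Psi(f_{1/2})=w$, where $w=145\kappa/128$.

The rule $d=\mathbb I(f_\delta>0)$ treats all of $\{Z=0\}$ and does not depend on $U'$, so $V_g(d)=w$. Consequently,
$$V_{G_2}(d)-V_{G_1}(d)=w-V_{f_0}(d)\ge0,\qquad V_{G_3}(d)-V_{G_1}(d)=2\{w-V_{f_{1/2}}(d)\}\ge0.$$
By Lemmas S1(a) and 1(b), $f_\delta$ is least favorable for every $\delta$. By Lemma 1(a), $d_\delta=\mathbb I(f_\delta>0)$ is the unique maximin rule. In particular, $W(0)=W(1/2)=w$.

**Step 3: Two close targets.** The rules under consideration satisfy
$$V_g(d)\le w.\tag{13}$$
In part (ii), equality holds for every $d_\delta$, and hence for their convex combinations. In part (iii), (13) holds for every rule because $\Psi(g)=w$.

Put $\epsilon=m^{-1/2}$ and consider the targets
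$$g_\delta=(1-\epsilon)g+\epsilon f_\delta\in\mathcal F_\delta,\qquad\delta\in\{0,1/2\}.$$
By (13), $W(\delta)-V_{g_\delta}(d)\ge\epsilon R_{f_\delta}(d)$. Every rule satisfies
$$R_{f_0}(d)+R_{f_{1/2}}(d)=2w-2V_{f_{1/4}}(d)\ge2w-2\Psi(f_{1/4})=\kappa/64.$$
Since $|g_0-g_{1/2}|\le\epsilon$, inequality (5) applies to these two targets. It gives $\mathcal S_m(\widehat d)\ge\kappa\epsilon/256$, which proves both lower bounds.

**Step 4: The series rule in part (ii).** The configuration is fixed and its basis functions are bounded, so $\Lambda=\|\sum_l\phi_l^2\|_\infty$ is finite. The density bound and the Cauchy–Schwarz inequality give
$$R_f(\widehat d_{\rm ser})\le200\|\widehat f-f\|_\infty^2\le200\Lambda\|\widehat f-f\|_2^2.$$
As in Section S3, $E\|\widehat f-f\|_2^2\le24/m$ for every $f\in\mathcal F$. Since $W(\delta)\le\Psi(f)$ for $f\in\mathcal F_\delta$, we conclude that $\mathcal S_m(\widehat d_{\rm ser})=O(m^{-1})$. ∎

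## References

Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Annals of Statistics* 37, 1591–1646.

Audibert, J.-Y. and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35, 608–633.

Bousquet, O. and N. Zhivotovskiy (2021). Fast classification rates without standard margin assumptions. *Information and Inference* 10. arXiv:1910.12756.

Chakraborty, A. and S. Maity (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Cui, W., W. Su, and X. Zhao (2026). Learning optimal distributionally robust individualized treatment rules integrating multi-source data. arXiv:2603.05568.

Feng, J. and N. Simon (2019). An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297.

Gärtner, B., C. Helbling, Y. Ota, and T. Takahashi (2013). Large shadows from sparse inequalities. arXiv:1308.2495.

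Gärtner, B., M. Jaggi, and C. Maria (2012). An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry* 3, 168–195.

Juditsky, A., P. Rigollet, and A. B. Tsybakov (2008). Learning by mirror averaging. *Annals of Statistics* 36, 2183–2206.

Klee, V. and G. J. Minty (1972). How good is the simplex algorithm? In *Inequalities III*, 159–175. Academic Press.

Le, T. Q., A. T. Nguyen, and V. A. Nguyen (2026). Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406.

Lecué, G. (2007). Optimal rates of aggregation in classification under low noise assumption. *Bernoulli* 13, 1000–1022.

Mo, W., Z. Qi, and Y. Liu (2021). Learning optimal distributionally robust individualized treatment rules. *Journal of the American Statistical Association* 116, 659–674.

Neu, G. and N. Zhivotovskiy (2020). Fast rates for online prediction with abstention. arXiv:2001.10623.

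Nguyen, A. T. and V. A. Nguyen (2026). Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343.

Shi, C., R. Song, W. Lu, and B. Fu (2018). Maximin projection learning for optimal treatment decision with heterogeneous individualized treatment effects. *Journal of the Royal Statistical Society, Series B* 80, 681–702.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8, 171–176.

Zhang, Y., M. Huang, and K. Imai (2024). Minimax regret estimation for generalizing heterogeneous treatment effects with multisite data. arXiv:2412.11136.
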